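# A LOWER BOUND FOR FIRST-ORDER GIBBS SAMPLERS WITH ANY PREDETERMINED SCAN AND OVER-RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second-order Chebyshev sampler of Fox and Parker accelerates Gibbs sampling of a Gaussian by keeping the previous iterate. We ask whether the same acceleration is available without that memory, by choosing which coordinate to update at each step and how far to over-relax it. We show that in general it is not. For every $\kappa\ge4$ we give a precision matrix with condition number $\kappa$ and five nonzeros per row on which every predetermined schedule of single-site updates, with relaxation parameters in $[0,2]$, needs $\Omega(\kappa/\log^2\kappa)$ sweeps to halve the worst-case error in the mean or covariance. The schedule may be non-stationary, random, and designed with full knowledge of the matrix. On the same matrix, ordinary Gibbs sampling needs $O(\kappa)$ sweeps and the second-order sampler needs $O(\sqrt\kappa)$. The dimension of this example is exponential in $\kappa$. In dimension $n$, our bound is of the order of the smaller of $\kappa/\log^2\kappa$ and $\sqrt{\kappa\log n/\log\log n}$. The same bounds hold for the corresponding linear solvers.

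**Key words.** Gibbs, over-relaxation, SOR, Chebyshev polynomial acceleration, lower bound, sampler, linear solver, girth

## 1. Introduction

Let $A$ be an $n\times n$ symmetric positive definite (SPD) matrix with unit diagonal and condition number $\kappa$, and let $u_1,\dots,u_n$ be the coordinate vectors. We study the stochastic iteration

$$y^{t}=\left(I-\omega_t u_{i_t}u_{i_t}^TA\right)y^{t-1}+\sqrt{\omega_t(2-\omega_t)}\;\xi_t\,u_{i_t},\qquad t=1,\dots,p, \tag{1.1}$$

where $\omega_t\in[0,2]$, and the $\xi_t$ have mean zero and variance one and are independent of each other and of $y^0$. With Gaussian noise, $\omega_t=1$ gives a Gibbs update for $N(0,A^{-1})$, and $\omega_t>1$ gives the over-relaxed update of Adler [1] and of Barone and Frigessi [2]. Without noise, (1.1) is the error recursion of a non-stationary successive over-relaxation (SOR) solver.

We call the sequence $(i_t,\omega_t)$ a *schedule*, and count $n$ updates as one *sweep*, whichever coordinates they visit. A schedule is *predetermined* if it is independent of $y^0$ and of the noise. It may be random, and it may depend in any way on $A$ and $p$.

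Fox and Parker [6, 7] carried Chebyshev acceleration over from solvers to samplers. Their second-order sampler obtains a square-root reduction in the number of iterations, and keeps the covariance $A^{-1}$ invariant at every step. Their first-order Chebyshev sampler would do so without storing the previous iterate, but it calls for an indefinite noise covariance unless the problem is already well conditioned (section 5.2). This leaves (1.1) as the natural first-order candidate, since it contains every affine single-site update that keeps $A^{-1}$ invariant (Lemma 2.1). Can a well-chosen schedule match the second-order sampler?

For some matrices it can. Young [17] showed that SOR has asymptotic reduction factor $1-\Omega(\kappa^{-1/2})$ when the graph of $A$ is two-colourable and the colours are updated in turn. Kahan proved the same order for every ordering when the off-diagonal entries are nonpositive [15, §4.4]. Peng and Yin [12] give a recent two-block result on acceleration without momentum.

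The earlier negative results that we know of are of two kinds. The first kind treats particular scans: cyclic SOR [11], cyclic coordinate descent [14], and symmetrized orders [16]. Similarly, the random-scan version of the accelerated Gibbs sampler in [19] fails to accelerate, and its deterministic-scan version sometimes fails. Such results leave open that another schedule succeeds on the same matrix. The second kind treats all algorithms that learn $A$ through matrix-vector products [4, 18]. Those bounds also apply to the second-order sampler, so they cannot separate it from (1.1).

We construct matrices that are hard for all predetermined schedules at once. For every $\kappa\ge4$, and every $n\ge192$ divisible by 6, we give a matrix on which halving the worst-case error in mean or covariance takes at least

$$c\,\min\left\{\frac{\kappa}{\log^2\kappa},\ \sqrt{\frac{\kappa\log n}{\log\log n}}\right\} \tag{1.2}$$

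sweeps, where $c>0$ is an absolute constant (Corollary 4.3). On the same matrix the second-order sampler needs at most $2\sqrt\kappa$ iterations, and the plain symmetric Gibbs sampler at most $4\kappa$. Thus, in the worst case over dimensions, scheduling improves on plain Gibbs sampling by a factor of at most $O(\log^2\kappa)$. Our matrices are three-colourable, so one colour beyond Young's setting is enough to lose the acceleration.

The operators in (1.1) do not commute, so there is no error polynomial to analyse. We instead reduce every schedule to products of reflections, and choose $A$ so that these reflections nearly act as swaps of tokens on a graph. A slow mode can be reduced quickly only if tokens build up large net numbers of crossings of the edges. On a graph without short cycles they cannot.

Several ingredients are classical. Lemma 2.3 is the triangular representation of a product of reflections [13]. The dyadic decomposition in Lemma 3.4 is the Rademacher–Menshov device, familiar from the study of triangular truncation [10]. The fact that net crossings on a tree have squared norm at most the length of the walk underlies Haagerup's work on free groups [8].

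## 2. Single-site updates and iteration operators

We write $\|x\|_A^2=x^TAx$, and use $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Put

$$G_{i,\omega}=I-\omega u_iu_i^TA,\qquad R_i=G_{i,2}.$$

The iteration operator of a deterministic schedule is $G=G_{i_p,\omega_p}\cdots G_{i_1,\omega_1}$. This section collects four short lemmas. Three longer proofs from later sections are in the Appendix.

**Lemma 2.1.** *Consider an update $y\mapsto y-(w^Ty)u_i+\zeta u_i$, where $\zeta$ is independent of $y$. It keeps the covariance $A^{-1}$ invariant if and only if $w=\omega Au_i$ and $\operatorname{Var}\zeta=\omega(2-\omega)$ for some $\omega\in[0,2]$.*

*Proof.* With $v=A^{-1}w$, invariance reads $u_iv^T+vu_i^T=(w^Tv+\operatorname{Var}\zeta)u_iu_i^T$. This holds exactly when $v=\omega u_i$ and $\operatorname{Var}\zeta=2\omega-\omega^2$. □

Consequently, for a deterministic schedule,

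$$\mathrm E\,y^p=G\,\mathrm E\,y^0,\qquad \operatorname{Cov}(y^p)-A^{-1}=G\left(\operatorname{Cov}(y^0)-A^{-1}\right)G^T. \tag{2.1}$$

**Lemma 2.2.** *Each $R_i$ preserves $\|\cdot\|_A$. The operator $G$ is a convex combination of products of at most $p$ of the $R_i$. In particular, $\|G\|_A\le1$.*

*Proof.* Since $\|u_i\|_A=1$, the operator $R_i$ is a reflection in the $A$ inner product. Substitute $G_{i,\omega}=(1-\omega/2)I+(\omega/2)R_i$ and expand. □

For a symmetric matrix $S$, let $\mathcal L(S)$ be the unique lower triangular matrix whose symmetric part is $S$. It has the diagonal of $S$ and twice the strictly lower part of $S$. The map $\mathcal L$ is linear.

**Lemma 2.3.** *With $U=[u_{i_1},\dots,u_{i_p}]$,*
$$R_{i_p}\cdots R_{i_1}=I-2U\,\mathcal L(U^TAU)^{-1}U^TA .$$

*Proof.* Write $x^t=R_{i_t}x^{t-1}=x^{t-1}-2r_tu_{i_t}$, where $r_t=u_{i_t}^TAx^{t-1}$. Then $r_t+2\sum_{t'<t}A_{i_ti_{t'}}r_{t'}=u_{i_t}^TAx^0$. Thus $\mathcal L(U^TAU)r=U^TAx^0$ and $x^p=x^0-2Ur$. □

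**Lemma 2.4.** *If $D=D_1+D_2$ is square and $\|D\|_2\le2$, then $\operatorname{tr}D\le2\operatorname{rank}D_1+\|D_2\|_*$.*

*Proof.* Take the trace in an orthonormal basis that extends one of $\ker D_1$. The vectors in $\ker D_1$ contribute at most $\|D_2\|_*$, and each remaining vector contributes at most 2. □

## 3. A precision matrix on the edges of a graph

### 3.1. The matrix

Take a cubic bipartite graph with $n$ edges and no cycle shorter than $\gamma$, where $\gamma\ge4$. Orient its edges arbitrarily. For edge $i$, let $b_i$ be the vector indexed by vertices that equals $1/\sqrt2$ at the head of $i$, $-1/\sqrt2$ at its tail, and zero elsewhere. Put $B=[b_1,\dots,b_n]$. For $\kappa\ge4$ define

$$A=\theta I+(1-\theta)B^TB,\qquad \theta=\frac3{\kappa+2}\le\frac12. \tag{3.1}$$

Up to scale, this is the posterior precision of independent Gaussian edge flows after the net flow at each vertex is observed with Gaussian noise. Matrices of this form also arise in dual Gibbs sampling of Gaussian graphical models [9].

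The matrix $A$ has unit diagonal, and each row has four further nonzero entries, equal to $\pm(1-\theta)/2$. Its graph is three-colourable, because a cubic bipartite graph has a proper edge colouring with three colours.

Let $\Pi$ be the orthogonal projection onto $\ker B$, the space of slow modes. The graph has $2n/3$ vertices, so

$$A\Pi=\theta\Pi,\qquad d:=\operatorname{rank}\Pi\ge n/3 .$$

The matrix $2BB^T$ is the graph Laplacian, whose largest eigenvalue is 6. Hence the extreme eigenvalues of $A$ are $\theta$ and $3-2\theta$, and its condition number is $\kappa$.

**Lemma 3.1.** *Let $A'=I+L+L^T$ be a principal submatrix of $A$, with $L$ strictly lower triangular. Its symmetric Gauss–Seidel splitting matrix $M=(I+L)(I+L^T)$ satisfies $A'\preceq M\preceq9I$.*

*Proof.* We have $M=A'+LL^T$. The absolute row and column sums of $L$ are at most 2, so $\|I+L\|_2\le3$. □

### 3.2. Reflections and tokens

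Fix a sequence of edges $i_1,\dots,i_p$, with $U$ as in Lemma 2.3. The matrix $P_t=I-2b_{i_t}b_{i_t}^T$ is the permutation matrix that exchanges the two ends of edge $i_t$. Place token $j$ on vertex $j$, and at time $t$ swap the tokens at the ends of $i_t$. Define

$$c_t=P_1\cdots P_{t-1}b_{i_t},\qquad C=[c_1,\dots,c_p].$$

Row $j$ of $C$ records the walk of token $j$. The entry $C_{jt}$ is $1/\sqrt2$ if the token crosses $i_t$ from head to tail at time $t$, is $-1/\sqrt2$ if it crosses the other way, and is zero if it does not move. Row $i$ of $U$ records the times at which edge $i$ is used. Define the unit lower triangular matrices

$$Y=\mathcal L(C^TC),\qquad Z=\mathcal L(U^TU).$$

**Lemma 3.2.** $\mathcal L(U^TAU)=\theta Z+(1-\theta)Y^{-1}$.

*Proof.* Let $W=\mathcal L(U^TB^TBU)$. By linearity it suffices to show that $W^{-1}=Y$. Telescoping gives
$$P_1\cdots P_{t-1}=I-2\sum_{t'<t}c_{t'}b_{i_{t'}}^T .$$
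Applying this to $b_{i_t}$ gives $b_{i_t}=c_t+2\sum_{t'<t}(b_{i_t}^Tb_{i_{t'}})c_{t'}$, that is, $BU=CW^T$. Therefore $W+W^T=2WC^TCW^T$, and so $W^{-1}+W^{-T}=2C^TC$. Since $W^{-1}$ is lower triangular, it equals $\mathcal L(C^TC)$. □

The assumption on cycles enters the main estimate only through the next lemma.

**Lemma 3.3.** *In a walk of at most $\ell$ steps, the numbers of crossings of a given edge in its two directions differ by at most $1+\ell/\gamma$.*

*Proof.* Suppose two successive crossings have the same direction. Between them the walk joins the two ends of the edge without using it, which takes at least $\gamma-1$ steps. There are therefore at most $\ell/\gamma$ such pairs. They divide the crossings into at most $1+\ell/\gamma$ alternating runs, each with net count $0$ or $\pm1$. □

### 3.3. A dyadic factorization

Up to changes of low rank, $Y$ and $Z$ can be factored so that the product of their factors consists of net crossing counts. Lemma 3.3 then bounds that product.

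**Lemma 3.4.** *Let $K=2^m$ for an integer $m\ge0$. There are matrices $F$ and $H$ with $p$ columns, orthogonal matrices $O_F$ and $O_H$, and a matrix $J$ with $\|J\|_2\le1$, such that:*

1. *$\tilde Y=F^TO_FF$ and $\tilde Z=H^TO_HH$ are unit lower triangular;*
2. *$\operatorname{rank}(Y-\tilde Y)\le2p/K$, $\ \operatorname{rank}(Z-\tilde Z)\le p/K$, and $\operatorname{rank}(U-JH)\le p/K$;*
3. *$\displaystyle\|FH^T\|_F^2\le p\left((m+1)^2+6K\frac{\log_2\gamma}{\gamma}\right)$.*

## 4. First-order methods

Throughout this section $A$ is the matrix (3.1), and

$$\beta=13\,\theta\log_2^2\frac2\theta+68\sqrt{\frac{\theta\log_2\gamma}{\gamma}}\ \le\ 39\,\frac{\log_2^2\kappa}{\kappa}+118\sqrt{\frac{\log_2\gamma}{\kappa\gamma}}. \tag{4.1}$$

The inequality uses $\theta\le3/\kappa$ and $2/\theta\le\kappa$.

### 4.1. First-order non-stationary solver

We measure progress on the slow modes by $\operatorname{tr}\Pi(I-G)$. This quantity is $0$ before any update, and is $d$ for an exact solver. It is affine in $G$, which allows us to use Lemma 2.2.

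**Theorem 4.1.** *For every deterministic schedule of $p$ updates with parameters in $[0,2]$,*
$$\operatorname{tr}\Pi(I-G)\le\beta p .$$

*Proof.* By Lemma 2.2 we may assume that $G=R_{i_p}\cdots R_{i_1}$ with $p\ge1$. Put $\eta=\theta/(1-\theta)\le2\theta$. Lemmas 2.3 and 3.2, together with $A\Pi=\theta\Pi$, give

$$D:=\Pi(I-G)\Pi=2\eta\,\Pi U\left(Y^{-1}+\eta Z\right)^{-1}U^T\Pi . \tag{4.2}$$

For $z\in\ker B$ we have $\|Gz\|_2\le\theta^{-1/2}\|Gz\|_A=\|z\|_2$. Hence $\|D\|_2\le2$. We will write $D$ as a matrix of low rank plus a matrix of small nuclear norm.

Apply Lemma 3.4, and let $\tilde D$ be the result of replacing $Y,Z,U$ in (4.2) by $\tilde Y,\tilde Z,JH$. All the inverses exist, because the matrices being inverted are triangular with positive diagonal. Inverting two matrices preserves the rank of their difference, so the middle factor in (4.2) changes by rank at most $3p/K$. Each outer factor changes by rank at most $p/K$. Thus

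$$\operatorname{rank}(D-\tilde D)\le5p/K. \tag{4.3}$$

Put
$$X=\eta H\tilde YH^T=\eta\,(FH^T)^TO_F(FH^T),\qquad\text{so that}\quad\|X\|_*\le\eta\|FH^T\|_F^2 .$$
The matrix $I+XO_H$ is invertible, since its determinant equals $\det(I+\eta\tilde Y\tilde Z)=(1+\eta)^p$. From $(I+XO_H)H=H(I+\eta\tilde Y\tilde Z)$ we obtain

$$\tilde D=2\,\Pi J\,(I+XO_H)^{-1}X\,J^T\Pi .$$

Split the singular value decomposition as $X=X_1+X_2$, where $X_1$ carries the singular values greater than $1/2$. Then
$$\operatorname{rank}X_1\le2\|X_1\|_*,\qquad\|(I+O_HX_2)^{-1}\|_2\le2 .$$
We also have

$$(I+XO_H)^{-1}X=(I+XO_H)^{-1}X_1(I+O_HX_2)^{-1}+X_2(I+O_HX_2)^{-1},$$

as one checks by multiplying by $I+XO_H$ on the left and $I+O_HX_2$ on the right. Hence $\tilde D$ is the sum of a matrix of rank at most $2\|X_1\|_*$ and a matrix of nuclear norm at most $4\|X_2\|_*$.

Write $h=\gamma/\log_2\gamma\ge2$. Combining (4.3) with Lemmas 2.4 and 3.4 gives

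$$\operatorname{tr}D\le\frac{10p}K+4\|X\|_*\le p\left(\frac{10}K+8\theta(m+1)^2+\frac{48\,\theta K}h\right).$$

Let $K$ be the largest power of two not exceeding $\min\{1/\theta,\sqrt{h/\theta}\}$. The three terms in parentheses are then at most
$$20\theta+20\sqrt{\theta/h},\qquad8\theta\log_2^2(2/\theta),\qquad48\sqrt{\theta/h},$$
respectively. Since $\log_2^2(2/\theta)\ge4$, their sum is at most $\beta$. □

### 4.2. First-order non-stationary sampler

By (2.1), the same estimate controls the errors of the sampler. We measure the covariance by the relative error used in [6, §5.1].

**Theorem 4.2.** *Run (1.1) on the matrix (3.1) with any predetermined schedule of $p=sn$ updates, and put $\delta=3\beta s$.*

1. *There is a deterministic $y^0\ne0$ for which $\|\mathrm E\,y^p\|_A\ge(1-\delta)\|y^0\|_A$.*
2. *For $y^0=0$,*
$$\frac{\|A^{-1}-\operatorname{Cov}(y^p)\|_2}{\|A^{-1}\|_2}\ge1-2\delta .$$
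3. *If the schedule is deterministic, then the spectral radius of $G$ satisfies $\rho(G)\ge1-12\delta$.*

*Proof.* Theorem 4.1 and $d\ge n/3$ give $\operatorname{tr}\Pi G\ge d(1-\delta)$ for every realization of the schedule. So there is a unit vector $z\in\ker B$ with $z^T(\mathrm E\,G)z\ge1-\delta$. Taking $y^0=z$ proves part 1, because $\|x\|_A\ge\sqrt\theta\|x\|_2$ for all $x$, with equality at $z$.

For part 2, the mean of $y^p$ given the schedule is zero. Hence (2.1) gives $A^{-1}-\operatorname{Cov}(y^p)=\mathrm E\,GA^{-1}G^T$. Since $A^{-1}\succeq\theta^{-1}zz^T$,
$$z^TGA^{-1}G^Tz\ge\theta^{-1}(z^TGz)^2\ge\theta^{-1}\left(2z^TGz-1\right).$$
Take expectations and use $\|A^{-1}\|_2=\theta^{-1}$.

For part 3 we may assume that $0<\delta<1/2$ and $\rho(G)<1$. Put $r=1-2\delta$. Because $\|G\|_A\le1$, the operator $(I-rG)^{-1}$ has a nonnegative quadratic form in the $A$ inner product. The projection $\Pi$ is orthogonal in that inner product too. Applying Theorem 4.1 to each power $G^k$, we find
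$$\frac n{1-\rho(G)}\ge\operatorname{tr}(I-rG)^{-1}\ge\operatorname{tr}\Pi(I-rG)^{-1}\ge d\sum_{k\ge0}r^k(1-k\delta)\ge\frac d{4\delta}\ge\frac n{12\delta}.\qquad\square$$

Part 1 is also a lower bound for the solver, whose expected error is $\mathrm E\,y^p$. Part 3 bounds the asymptotic reduction factor of a schedule that is repeated periodically. For example, $s=1$ and $s=2$ cover SOR and symmetric SOR (SSOR), with any ordering and a separate parameter at every site.

**Corollary 4.3.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge4$, and let $n\ge192$ be divisible by 6. There is an $n\times n$ SPD matrix with unit diagonal, five nonzeros per row and condition number $\kappa$, on which every predetermined schedule needs at least (1.2) sweeps to do either of the following:*

- *halve the $A$-norm of the error in mean from every starting point;*
- *reduce the relative covariance error to $1/2$, starting from $y^0=0$.*

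*If $n\ge12\cdot2^{\lceil\kappa\rceil}$, it needs at least $c\kappa/\log^2\kappa$ sweeps.*

*Proof.* By a theorem of Erdős and Sachs [5] (see also [3, §III.1]), for every even $v\ge2^{\gamma+2}$ there is a cubic graph on $v$ vertices with no cycle shorter than $\gamma$. Its bipartite double cover is cubic, has $3v$ edges, and also has no cycle shorter than $\gamma$.

Take $v=n/3$ and $\gamma=\lfloor\log_2(n/12)\rfloor\ge4$. By Theorem 4.2, either task requires $s\ge1/(12\beta)$, and (4.1) gives (1.2). If $n\ge12\cdot2^{\lceil\kappa\rceil}$, then $\gamma\ge\kappa$, and (4.1) gives $\beta=O(\kappa^{-1}\log^2\kappa)$. □

### 4.3. Block Gibbs updates

One may also interleave block Gibbs updates, which redraw several coordinates from their joint conditional distribution. Blocks of bounded size weaken the bound by only one further logarithm.

**Corollary 4.4.** *Theorems 4.1 and 4.2 remain true for schedules that also contain block Gibbs updates of at most $k<\gamma$ coordinates, provided each of these is counted as $2k\lceil18k^2\ln(k/\theta)\rceil+1$ updates.*

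## 5. Comparison with Chebyshev samplers, and sharpness

### 5.1. Second-order Chebyshev SSOR sampler

We use the following result [6, §4.1 and Theorems 4.6 and 4.10]. Let $A=M-N$ with $M$ SPD, and let the eigenvalues of $M^{-1}A$ lie in $[\lambda_1,\lambda_n]$, where $0<\lambda_1<\lambda_n$. After $q$ iterations, the second-order sampler tuned to this interval satisfies (2.1) with $G=Q_q(M^{-1}A)$. Here $Q_q$ is the scaled Chebyshev polynomial, and

$$\max_{[\lambda_1,\lambda_n]}|Q_q|\le2\sigma^q,\qquad\sigma=\frac{1-\sqrt{\lambda_1/\lambda_n}}{1+\sqrt{\lambda_1/\lambda_n}} .$$

For the SSOR splitting, each iteration consists of two sweeps and $O(n)$ further operations.

**Theorem 5.1.** *On the matrix (3.1), both tasks in Corollary 4.3 are achieved by at most $2\sqrt\kappa$ iterations of the second-order Chebyshev SSOR sampler with $\omega=1$. They are also achieved by at most $4\kappa$ iterations of the symmetric Gibbs sampler.*

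*Proof.* It suffices to have $\|G\|_A\le1/2$, since $GA^{-1}G^T\preceq\|G\|_A^2A^{-1}$. By Lemma 3.1, the eigenvalues of $M^{-1}A$ lie in $[\theta/9,1]$.

For the Chebyshev sampler this gives $\sigma\le e^{-2\sqrt\theta/3}$, so $\lceil3\theta^{-1/2}\ln2\rceil\le2\sqrt\kappa$ iterations suffice. For the symmetric Gibbs sampler, $\|I-M^{-1}A\|_A\le1-\theta/9$, so $\lceil9\theta^{-1}\ln2\rceil\le4\kappa$ iterations suffice. □

When $\gamma\ge\kappa$, the best predetermined schedule therefore takes between $c\kappa/\log^2\kappa$ and $8\kappa$ sweeps. The second-order sampler takes at most $4\sqrt\kappa$.

### 5.2. First-order Chebyshev sampler

The first-order sampler of [6, §3.4] uses the operators $G_\tau=I-\tau M^{-1}A$, so it is not of the form (1.1). It meets a more elementary obstacle.

**Proposition 5.2.** *Let $A$ and $M$ be any SPD matrices, and let $\lambda_1<\lambda_n$ be the extreme eigenvalues of $M^{-1}A$. For $q\ge2$ steps, the noise covariances of the first-order Chebyshev sampler are all positive semidefinite if and only if*
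$$\lambda_n/\lambda_1\le1+\sec\frac{\pi}{2q}.$$
*In particular, the required noise does not exist when $\lambda_n/\lambda_1>1+\sqrt2$.*

*Proof.* The prescribed covariance is $A^{-1}-G_\tau A^{-1}G_\tau^T=\tau M^{-1}(2M-\tau A)M^{-1}$. It is positive semidefinite exactly when $0\le\tau\le2/\lambda_n$. The Chebyshev parameters are positive, and the largest is given by
$$2/\tau=\lambda_n+\lambda_1-(\lambda_n-\lambda_1)\cos\frac{\pi}{2q}.$$
Requiring $2/\tau\ge\lambda_n$ gives the stated condition. □

The second-order sampler does not have this difficulty. It uses the fixed value $\tau=2/(\lambda_1+\lambda_n)$, and its noise covariance is the one above multiplied by $(2-\alpha_l)/\alpha_l$, where the Chebyshev weights $\alpha_l$ lie in $[1,2)$.

### 5.3. An example with a short cycle

Both terms of $\beta$ are sharp in Theorem 4.1, up to logarithmic factors. For the first term, a single reflection gives $\operatorname{tr}\Pi(I-R_i)=2\theta\,\Pi_{ii}$, which is at least $2\theta/3$ for some $i$. For the second, we drive one token repeatedly around a cycle.

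**Proposition 5.3.** *There is an absolute constant $c_0>0$ with the following property. If the graph has a cycle of length $\gamma$ and $\theta\gamma\le c_0$, then some schedule with $p\le4\sqrt{\gamma/\theta}$ updates has $\operatorname{tr}\Pi(I-G)\ge1$.*

## 6. Discussion

On two-colourable matrices, over-relaxation gives a square-root acceleration with no stored iterate. Corollary 4.3 and Theorem 5.1 show that no predetermined schedule extends this to all sparse matrices. The second-order sampler of Fox and Parker thus achieves something that no amount of prior tuning of a single-site Gibbs sampler can.

The result has limits. It concerns reduction of the errors in mean and covariance by a constant factor, and the asymptotic reduction factor of schedules with short period. We claim no separation in total variation, where the cost of every sampler using matrix-vector products can grow with the dimension [4, 18]. The proof does not cover schedules that depend on the current state, nonlinear updates, over-relaxed blocks, or iterations whose individual steps do not keep $A^{-1}$ invariant. The constants are not optimized.

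Two questions remain open. We do not know whether the factor $\log^2\kappa$ can be removed; in the proof, one logarithm comes from the tokens and one from the edges. We also do not know whether a bound nearly linear in $\kappa$ holds in dimension polynomial in $\kappa$. Every cubic graph has a cycle of length $O(\log n)$, so Proposition 5.3 shows that such a bound cannot come from improving $\beta$ in Theorem 4.1.

## 7. Appendix

**Proof of Lemma 3.4.**

*Cutting the rows.* Regard a row of $C$ or $U$ as a vector $v\in\mathbb R^p$. List its nonzero entries in time order and divide them into consecutive groups of $K$, the last possibly shorter. This writes a nonzero row as a sum $v=v_1+\dots+v_k$ of *pieces*, where $k-1\le|\operatorname{supp}v|/K$. The matrix

$$\mathcal L(vv^T)-\sum_j\mathcal L(v_jv_j^T)=2\sum_{j\ge2}v_j\,(v_1+\dots+v_{j-1})^T$$

has rank at most $k-1$.

By linearity, $Y$ is the sum of $\mathcal L(vv^T)$ over the rows of $C$, and $Z$ is the corresponding sum over the rows of $U$. Let $\tilde Y$ and $\tilde Z$ be the same sums taken over the pieces. Cutting does not change the diagonals, so both matrices are unit lower triangular. Since $C$ has $2p$ nonzero entries and $U$ has $p$, the first two rank bounds follow.

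*Factoring the pieces.* Now let $v$ be a piece. Number its nonzero entries $1,2,\dots$ in time order. For a dyadic subinterval $\Delta$ of $\{1,\dots,K\}$, let $v_\Delta$ keep the entries whose numbers lie in $\Delta$ and set the others to zero. Some of these vectors may vanish. We say that $v_\Delta$ has *level* $a$ if $|\Delta|=2^a$, so $0\le a\le m$.

Any two distinct numbers lie in opposite halves of exactly one dyadic interval. Therefore

$$\mathcal L(vv^T)=vv^T+\sum_{(\Delta,\Delta')}\left(v_{\Delta'}v_\Delta^T-v_\Delta v_{\Delta'}^T\right), \tag{7.1}$$

where $\Delta$ and $\Delta'$ run over the earlier and later halves of the dyadic intervals of length at least two.

Let $F$ have one row $v_\Delta^T$ for every piece of $C$ and every dyadic interval, and define $H$ in the same way from $U$. Each interval other than $\{1,\dots,K\}$ belongs to exactly one pair in (7.1). Hence $\tilde Y=F^TO_FF$ and $\tilde Z=H^TO_HH$, where $O_F$ and $O_H$ are direct sums of blocks $(1)$ and $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. This proves part 1.

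Let row $i$ of $J$ select the level-$m$ row of $H$ belonging to the first piece of edge $i$, or be zero if that edge is unused. Then $\|J\|_2\le1$. The matrices $U$ and $JH$ differ only in the rows of edges used more than $K$ times, and there are at most $p/K$ such edges. This completes part 2.

*Counting crossings.* Take a row $f$ of $F$ at level $a$, belonging to token $j$, and a row $f'$ of $H$ at level $a'$, belonging to edge $i$. Let $\nu(f,f')$ be the number of times in both supports.

The support of $f$ consists of all moves of token $j$ in some time interval. The support of $f'$ consists of all uses of edge $i$ in another time interval. Hence $\sqrt2\,f^Tf'$ is the net number of crossings of $i$ by $j$ during the intersection of the two intervals. In that time the token takes at most $2^a$ steps. The absolute value of the net number is at most $1+2^a/\gamma$ by Lemma 3.3, and it is also at most $\nu(f,f')\le2^{a'}$. Thus

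$$(f^Tf')^2\le\tfrac12\,\nu(f,f')\left(1+\min\{2^a/\gamma,\,2^{a'}\}\right).$$

Each time $t$ lies in the supports of exactly two rows of $F$ at level $a$, and exactly one row of $H$ at level $a'$. For each pair of levels, the numbers $\nu(f,f')$ therefore sum to $2p$. It follows that

$$\|FH^T\|_F^2\le p\,(m+1)^2+p\sum_{a,a'=0}^m\min\{2^a/\gamma,\,2^{a'}\}.$$

Fix $a=m-l$ and put $x=2^a/\gamma$. The terms with $2^{a'}\le x$ sum to at most $2x$. There are at most $l+\log_2\gamma+1$ other terms, each equal to $x$. The double sum is therefore at most

$$\frac K\gamma\sum_{l\ge0}2^{-l}\left(l+\log_2\gamma+3\right)=\frac K\gamma\left(2\log_2\gamma+8\right)\le6K\frac{\log_2\gamma}\gamma,$$

where the last step uses $\gamma\ge4$. This proves part 3. □

**Proof of Corollary 4.4.** A set $S$ of at most $k<\gamma$ edges is a forest. Let $x$ be supported on $S$, and let $i\in S$. Deleting $i$ splits its tree into two parts, each with at most $k$ vertices. The entries of $Bx$ on either part sum to $\pm x_i/\sqrt2$. Hence $x_i^2\le2k\|Bx\|_2^2$, and so $x^TAx\ge\|x\|_2^2/(2k^2)$.

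The iteration operator of the block update annihilates $\mathbb R^S$ and fixes its $A$-orthogonal complement. A symmetric Gauss–Seidel pass over $S$ uses at most $2k$ updates and fixes the same complement. By Lemma 3.1, it contracts $\mathbb R^S$ in $A$-norm by a factor of at most $1-1/(18k^2)$. After $\lceil18k^2\ln(k/\theta)\rceil$ passes, the two operators differ by an operator of rank at most $k$ and $A$-norm at most $\theta/k$.

All other factors of $\Pi G$ have $A$-norm at most one. Replacing one block update by these passes therefore changes $\operatorname{tr}\Pi G$ by at most $\theta\le\beta$. Replacing the block updates one at a time proves Theorem 4.1 with the stated count. Block updates satisfy (2.1) and have $A$-norm at most one, so the proof of Theorem 4.2 is unchanged. □

**Proof of Proposition 5.3.** Reversing an edge only changes the sign of a coordinate, so we may orient the cycle consistently. Its indicator vector $z$ then lies in $\ker B$, and $\|z\|_A^2=\theta\gamma$.

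Apply the reflections of the cycle repeatedly, in cyclic order, to a vector supported on the cycle. Let $w_t$ be the value written at time $t$, and let $w_{1-\gamma},\dots,w_0$ be the initial values. Then

$$w_t=-w_{t-\gamma}+(1-\theta)\left(w_{t-1}+w_{t-\gamma+1}\right).$$

This recurrence has the solution $w_t=\cos\left(\varphi\,(t+(\gamma-1)/2)\right)$ whenever

$$2\sin\frac{(\gamma-1)\varphi}2\,\sin\frac\varphi2=\theta\cos\frac{(\gamma-2)\varphi}2 .$$

For $0<\varphi\le2\sqrt{\theta/\gamma}$, the left side is $\tfrac12(\gamma-1)\varphi^2(1+O(\theta\gamma))$ and the right side is $\theta(1+O(\theta\gamma))$. If $c_0$ is small, there is therefore a root $\varphi$ between $\sqrt{\theta/\gamma}$ and $2\sqrt{\theta/\gamma}$.

Let $p$ be the integer nearest to $\pi/\varphi$, so that $p\le4\sqrt{\gamma/\theta}$. Let $x$ be the initial vector of this solution. In cyclic order, the entries of $x$, and also those of $-Gx$, have the form $\cos(\varphi(j+\epsilon))$. Here $j$ runs in unit steps from $-(\gamma-1)/2$ to $(\gamma-1)/2$, and the shift satisfies $|\epsilon|\le1/2$.

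These entries are $1+O(\theta\gamma)$. Neighbouring entries, including the last and the first, differ by $O(\gamma\varphi^2)=O(\theta)$. By (3.1),

$$\|x-z\|_A^2+\|Gx+z\|_A^2=O\left(\theta^3\gamma^3+\gamma\theta^2\right)=O(c_0)\,\|z\|_A^2 .$$

Since $G$ preserves the $A$-norm, $\|Gz+z\|_A\le\|z\|_A$ when $c_0$ is small enough. Hence $z^TGz\le0$.

Now take the trace of $\Pi(I-G)$ in an orthonormal basis of $\ker B$ that contains $z/\|z\|_2$. That vector contributes at least 1. Every other basis vector contributes a nonnegative amount, because $\|G\|_A\le1$. □

## References

[1] S. L. Adler, *Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions*, Phys. Rev. D, 23 (1981), pp. 2901–2904.

[2] P. Barone and A. Frigessi, *Improving stochastic relaxation for Gaussian random fields*, Probab. Engrg. Inform. Sci., 4 (1990), pp. 369–389.

[3] B. Bollobás, *Extremal Graph Theory*, Academic Press, London, 1978.

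[4] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, J. ACM, 71 (2024), article 29.

[5] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, 12 (1963), pp. 251–257.

[6] C. Fox and A. Parker, *Convergence in variance of first-order and second-order Chebyshev accelerated Gibbs samplers*, manuscript. A version appeared in SIAM J. Sci. Comput., 36 (2014), pp. A124–A147. Our section and theorem references are to the manuscript.

[7] C. Fox and A. Parker, *Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials*, Bernoulli, 23 (2017), pp. 3711–3743.

[8] U. Haagerup, *An example of a non nuclear C\*-algebra, which has the metric approximation property*, Invent. Math., 50 (1979), pp. 279–293.

[9] B. Khodabandeh and M. Molkaraie, *Accelerated random-sweep Gibbs sampling for Gaussian graphical models via dual normal factor graphs*, arXiv:2607.28706, 2026.

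[10] S. Kwapień and A. Pełczyński, *The main triangle projection in matrix spaces and its applications*, Studia Math., 34 (1970), pp. 43–68.

[11] P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing, 52 (1994), pp. 245–255.

[12] L. Peng and W. Yin, *Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares*, arXiv:2405.16020, 2024.

[13] C. Puglisi, *Modification of the Householder method based on the compact WY representation*, SIAM J. Sci. Statist. Comput., 13 (1992), pp. 723–726.

[14] R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Program., 185 (2021), pp. 487–520.

[15] R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.

[16] P. Xiao, Z. Xiao, and R. Sun, *Understanding limitation of two symmetrized orders by worst-case complexity*, arXiv:1910.04366, 2019.

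[17] D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc., 76 (1954), pp. 92–111.

[18] H. Zhou and T. Suzuki, *On complexity of Gaussian sampling*, arXiv:2610.20492, 2026.

[19] *Accelerated Gibbs: a dimension-free ballistic sampler for conditionally-conjugate models*, arXiv:2612.45195.
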